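# Measure for measure: How many items does localization via paired comparisons need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we may place $\ell$ items anywhere in $\mathbb R^n$ and then learn, for every pair of them, which one is closer to an unknown point $\mathbf x$ in a ball of radius $R$. Existing bounds for this kind of localization count comparisons. We count items, and determine the best possible worst-case error up to absolute constants for every $n$ and $\ell$. With $\ell=n+k$ items it is of order
$$R\,\min\Big\{1,\ \frac{\log 2n}{k},\ \frac{\sqrt n}{k^{3/2}},\ \frac{n}{k^2}\Big\}.$$
Thus, although $n+1$ exact distances determine $\mathbf x$, comparisons need $n+\Theta(\log n)$ items to locate it within a small fixed fraction of $R$. The cell-counting lower bound of Massimino and Davenport has the right order once $k\ge n$, and is too small by an unbounded factor whenever $k=o(n)$.

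## 1 Introduction

In the ideal point model of preference [2], users and items are points of $\mathbb R^n$, and a user $\mathbf x$ prefers whichever of two items is nearer. Massimino and Davenport [1] asked how many such comparisons locate every $\mathbf x$ in the ball $\mathbb B^n_R$ to within $\epsilon$. Writing $\rho=R/\epsilon$, they showed that $O(n\rho\log(\rho\sqrt n))$ independent Gaussian pairs suffice, and that any non-adaptive scheme needs $2n\rho/e$ comparisons.

Their scheme spends two new items on each comparison. They point out that items can sometimes be made to order, as in the market testing of a food or drink, but that a recommender usually has to work with a fixed collection. In both settings an item can cost far more than a comparison, and a catalog of $\ell$ items offers $\binom\ell2$ comparisons. We therefore ask how small a catalog can be if we design it ourselves.

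The lower bound of [1] gives $\ell\gtrsim\sqrt{n\rho}$, and linear algebra gives $\ell\ge n+1$. Neither accounts for the strong dependence among comparisons that share items.

### 1.1 Main results

We determine the number of items needed beyond the first $n$, up to an absolute constant factor. For all $n$, and all $\rho$ above an absolute constant, the smallest catalog that locates every user to within $\epsilon$ has
$$n+\Theta\Big(\min\big\{\rho\log 2n,\ \ n^{1/3}\rho^{2/3},\ \ (n\rho)^{1/2}\big\}\Big)$$
items. This follows from Theorems 1 and 2. Table 1 shows the three regimes for large $n$.

*Table 1: The optimal catalog size.*

| Accuracy $\rho=R/\epsilon$ | Items beyond $n$ | Construction | Lower bound |
|---|---|---|---|
| $\rho\le n/\log^3 n$ | $\Theta(\rho\log n)$ | logarithmic ruler | Propositions 1 and 2 |
| $n/\log^3n\le\rho\le n$ | $\Theta(n^{1/3}\rho^{2/3})$ | redundant coordinates | Proposition 2 |
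| $\rho\ge n$ | $\Theta(\sqrt{n\rho})$ | vernier | cell counting [1] |

Most of the work lies in the lower bounds for the first two rows. With $n+k\le 2n$ items, cell counting forces an error of order only $R/n$, whereas the true error can be of order $R$. Our lower bounds hold for arbitrary affine utilities, so they also cover inner-product preference models with item biases.

### 1.2 Related work

Locating a point from its ranking of known items is also called ordinal external unfolding, or ordinal lateration. Arias-Castro, Berenfeld and Kane [3] prove consistency as the items become dense in an open set, without a rate. The closest quantitative results are those of [1]. We know of no earlier lower bound for designed catalogs beyond cell counting and dimension counting.

The rankings generated by a catalog were enumerated by Good and Tideman [4]. Jamieson and Nowak [5], and recently Bodini [6], study how many adaptive queries reveal the ranking. Canal et al. [7] select queries adaptively to estimate the ideal point. Here the whole ranking is available, and we ask what it determines. Nguyen, Goyal and Varshney [8] encode a vector by the order of its frame coefficients, and observe in simulations a squared error decaying as $\ell^{-4}$, which agrees with our last regime. Ellenberg and Jain [9] study rates when all the points are unknown.

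Several of our tools are borrowed. The constructions use companding [10], the tolerance of Kashin-type frames to a few lost coefficients [11], and the coarse-plus-fine pattern of additive bases [12]. The lower bounds use a change of weights in the manner of Lewis [13] and Forster [14], the solution of the Kadison–Singer problem [15, 16], and a local version of Bang's argument for the plank problem [17].

## 2 An observation model with a fixed catalog

We rescale so that $R=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Ranking items $\mathbf p_1,\dots,\mathbf p_\ell$ by distance from $\mathbf x$ is the same as ranking the affine functions $f_i(\mathbf x)=\|\mathbf p_i\|^2-2\mathbf p_i^T\mathbf x$. For any family of affine functions, call $\mathbf x$ and $\mathbf x'$ *compatible* if no comparison is reversed between them:
$$\big(f_i(\mathbf x)-f_j(\mathbf x)\big)\big(f_i(\mathbf x')-f_j(\mathbf x')\big)\ge0\qquad\text{for all }i,j.$$
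The *resolution* $\Delta$ is the largest distance between two compatible points of $\mathbb B^n_1$.

For distinct items, $\Delta$ equals the largest diameter of an open cell cut out of the ball by the bisectors. Indeed, each bisector either contains the segment joining two compatible points or misses its relative interior. After a slight shortening and a generic small translation, the segment lies in an open cell. The treatment of ties is therefore immaterial, and the best worst-case estimation error lies between $\Delta/2$ and $\Delta$.

A limit of compatible pairs is compatible, so $\Delta$ is upper semicontinuous in the coefficients of the $f_i$. We also use two standard facts: $m\ge d$ hyperplanes divide $\mathbb R^d$ into at most $(em/d)^d$ regions, and $\operatorname{Vol}(\mathbb B_1^d)\le(2\pi e/d)^{d/2}$.

If $\ell\le n$, then all differences $f_i-f_j$ are constant along some diameter, and $\Delta=2$. We thus write $\ell=n+k$ with $k\ge1$, and set
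$$\varphi(n,k)=\min\Big\{1,\ \frac{\log 2n}{k},\ \frac{\sqrt n}{k^{3/2}},\ \frac{n}{k^2}\Big\}.$$

## 3 Guarantees for designed catalogs

**Theorem 1.** *For all $n,k\ge1$ there is a catalog of at most $n+k$ items, each of norm at most $\sqrt2$, with $\Delta\le C\varphi(n,k)$.*

The norm $\sqrt2$ is the typical norm of the Gaussian items in [1]. The idea is to let some items serve as the marks of one ruler, on which all the other items are read. We first carry this out for affine functions, where a *mark* is a constant function.

**Lemma 1.** *For all $d,k\ge1$ there is a family of at most $d+Ck$ affine functions on $\mathbb R^d$ with $\Delta\le C\varphi(d,k)$.*

*Proof.* The bound $\Delta\le2$ is trivial. Each of the other terms of $\varphi$ is attained, whenever it is the smallest, by one of the following families.

**A logarithmic ruler** ($k\ge\log 2d$). Let $\delta=\log(2d)/k$. Take the $d$ coordinates, and the marks $\pm d^{-1/2}((1+\delta)^j-1)$ for $0\le j\le Ck$, which extend past $\pm1$. For compatible points no mark lies strictly between $x_i$ and $x_i'$. Hence $|x_i-x_i'|\le\delta(|x_i|+d^{-1/2})$, and $\Delta\le2\delta$.

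**Redundant coordinates** ($k\le d$). Let $N=d+k$. The low-$M^*$ estimate [18] states that every symmetric convex body $D\subset\mathbb R^N$ has a central section of codimension $k$ with radius at most $Ck^{-1/2}\,\mathbb E\sup_{\mathbf z\in D}\mathbf g^T\mathbf z$, where $\mathbf g$ is standard Gaussian. Since $\mathbb E\|\mathbf g\|_3\le CN^{1/3}$, there is a $d$-dimensional subspace on which
$$\|\mathbf z\|_2\le CN^{1/3}k^{-1/2}\|\mathbf z\|_{3/2}.\tag{1}$$
Identify $\mathbb R^d$ isometrically with this subspace, and take the $N$ functions $y_j=\sqrt N z_j$. On the unit ball, $\sum_j y_j^2\le N$.

Let $\phi(y)=\int_0^y(1+|s|)^{-4/3}ds\in(-3,3)$, and put a mark at each of the fewer than $6k$ points where $k\phi$ is an integer. Compatible points satisfy $|\phi(y_j)-\phi(y_j')|\le1/k$, so
$$\sum_j|y_j-y_j'|^{3/2}\le k^{-3/2}\sum_j(1+|y_j|+|y_j'|)^2\le9Nk^{-3/2}.$$
Thus $\|\mathbf z-\mathbf z'\|_{3/2}\le CN^{1/6}/k$, and (1) gives $\Delta\le C\sqrt d/k^{3/2}$.

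**A vernier** ($k\ge d$). Use (1) with $N=2d$ and codimension $d$, so that $\|\mathbf z\|_2\le CN^{-1/6}\|\mathbf z\|_{3/2}$. Let $L=\lceil k/d\rceil$, and let $T$ be a large constant integer. Take the functions $y_j+i/(Lk)$ for $0\le i<L$, and the marks $t/k$ for integers $|t|\le Tk$.

These $O(k)$ functions compare each $y_j$ with every multiple of $1/(Lk)$ in $[-T,T]$. For compatible points, $|y_j-y'_j|\le1/(Lk)$ except at the at most $2N/T^2$ indices where $|y_j|$ or $|y_j'|$ exceeds $T$. By Hölder's inequality,
$$\|\mathbf z-\mathbf z'\|_2\le CN^{-1/6}\Big(\frac{N^{1/6}}{Lk}+\Big(\frac{2N}{T^2}\Big)^{1/6}\|\mathbf z-\mathbf z'\|_2\Big).$$
For $T$ large enough this gives $\Delta\le C/(Lk)\le Cd/k^2$. ∎

*Proof of Theorem 1.* It suffices to use $n+Ck$ items, because rescaling $k$ by a constant changes $\varphi$ by a constant factor, and $\varphi\ge c$ for bounded $k$.

For $n=1$, take the items $\pm i/k$ and $\pm(1-i/k^2)$ for $0\le i\le k$. Their midpoints leave gaps of length $O(k^{-2})$ in $[-1,1]$.

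For $n\ge2$ we use two small clusters, around $\mathbf p=-\frac54\mathbf e_1$ and $\mathbf p'=\mathbf p+\frac12\mathbf e_2$. Both centers have norm less than $\sqrt2$. On the unit ball define
$$s=x_1+\tfrac54\in[\tfrac14,\tfrac94],\qquad \mathbf u=(x_2,\dots,x_n)/s,\qquad u'=(x_2-\tfrac12)/s.$$
Then $\|\mathbf u\|,|u'|\le6$. Since $1/s=2(u_1-u')$, the point $\mathbf x$ is a $C$-Lipschitz function of $(\mathbf u,u')$. Take the families of Lemma 1 in dimensions $n-1$ and $1$, rescaled to radius $6$.

For each function $f(\mathbf u)=b+\mathbf a^T\mathbf u$ of the first family, put $\mathbf q=(b,\mathbf a)$ and create the item $\mathbf p-\eta\mathbf q$. Its squared distance from $\mathbf x$ is
$$\|\mathbf x-\mathbf p\|^2+2\eta s\big(f(\mathbf u)+\eta\|\mathbf q\|^2/2s\big).$$
For each function $b+au'$ of the second family, create the item $\mathbf p'-\eta(b,a,0,\dots,0)$, which satisfies the analogous identity.

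As $\eta\downarrow0$, any limit of compatible pairs has compatible values of $\mathbf u$ and of $u'$. Its two points are therefore within $C(\varphi(n-1,k)+\varphi(1,k))\le C\varphi(n,k)$ of each other. By compactness, a sufficiently small $\eta$ proves the theorem. ∎

## 4 Lower bounds for arbitrary catalogs

**Theorem 2.** *For all $n,k\ge1$, every family of $n+k$ affine functions on $\mathbb R^n$ has $\Delta\ge c\varphi(n,k)$.*

Theorem 1 is thus optimal in every regime. The theorem rests on two separate obstructions, which account for the two parts of $\log n=\log(n/k)+\log k$.

**Proposition 1.** *If $n\ge8k$, then $\Delta\ge c\min\{1,\log(n/k)/k\}$.*

**Proposition 2.** *There is an absolute constant $C_0\ge 8$ such that, if $k\ge C_0$ and $n\ge C_0k$, then $\Delta\ge c\min\{\log k,\sqrt{n/k}\}/k$.*

We prove these in turn, and then deduce the theorem.

### 4.1 Reduction to a ruler

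Let $\mathbf A$ be the $\ell\times n$ matrix of gradients of the $f_i$. By upper semicontinuity it is enough to treat a dense set of families. We may therefore assume that the values $f_i(\mathbf 0)$ are distinct, and that $[\mathbf A,\mathbf 1_{S_1},\dots,\mathbf 1_{S_k}]$ is invertible for all disjoint nonempty index sets $S_1,\dots,S_k$. We may also assume that $\Delta<1/4$.

**Lemma 2.** *If $\|\mathbf x_0\|\le1/4$, there is a point $\mathbf v$ with $\|\mathbf v\|\le1/2$ at which the $f_i$ take at most $k$ distinct values, and at which all ties that hold at $\mathbf x_0$ still hold.*

*Proof.* Number the functions in increasing order at $\mathbf x_0$. Consider the polyhedron $f_1\le\dots\le f_\ell$, with equality imposed wherever it holds at $\mathbf x_0$. Its points are compatible with $\mathbf x_0$, so by convexity it lies within distance $\Delta$ of $\mathbf x_0$. It therefore has a vertex $\mathbf v$. At least $n$ of the $\ell-1$ constraints are tight there, which leaves at most $k$ values. ∎

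Given such a $\mathbf v$, let $\beta_i=f_i(\mathbf v)$, and call these at most $k$ numbers the *marks*. For a set $I$ of $N\ge k$ indices, let $V\subset\mathbb R^I$ be the space of vectors $\mathbf y=\mathbf A\mathbf x$ supported in $I$. Give it the Euclidean norm $|\mathbf y|:=\|\mathbf x\|$. Our genericity assumption implies that
$$V\oplus\operatorname{span}\{\mathbf 1_{S_1},\dots,\mathbf 1_{S_k}\}=\mathbb R^I\quad\text{for disjoint nonempty }S_1,\dots,S_k\subset I.\tag{2}$$
At $\mathbf v+\mathbf x$, the functions in $I$ take the values $\beta_i+y_i$, and all the others stay on marks. Hence, if $\mathbf y,\mathbf y'\in V$ are compatible for the functions $\beta_i+y_i$ together with the marks, then
$$|\mathbf y|,|\mathbf y'|\le\tfrac12\quad\Longrightarrow\quad|\mathbf y-\mathbf y'|\le\Delta.\tag{3}$$

### 4.2 Spreading the items over many scales

We tie the items into $3k$ bundles of random sizes. Two bundles then usually move at very different speeds, and their comparison carries little information.

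*Proof of Proposition 1.* Apply Lemma 2 with $\mathbf x_0=\mathbf 0$, and let $K=\lfloor n/4k\rfloor\ge2$. There are at least $\ell/K-k\ge3k$ disjoint blocks of $K$ indices on each of which $\beta_i$ is constant. Let $I$ be the union of $3k$ of them. In block $a$, independently of the other blocks, choose a nonempty random subset $S_a$ as in Lemma 5 of the appendix. Put
$$F=V\cap\Big\{\textstyle\sum_at_a\mathbf 1_{S_a}\Big\}.$$
By (2), $F$ has dimension $d=2k$. On $F$ there are at most $4k$ different functions: the bundles $\beta_a+t_a$, and the marks, for which we put $t_a=0$. Let $\sigma_a$ be the norm of the functional $t_a$ on $F$.

**The speeds.** Suppose that $U$ is spanned by at least $k$ of the vectors $\mathbf 1_{S_b}$. By (2),
$$|\mathbf w|_U=\min\{|\mathbf y|:\mathbf y\in V,\ \mathbf y-\mathbf w\in U\}$$
is a Euclidean seminorm on $\mathbb R^I$ with kernel $U$. Let $U_a$ be spanned by all bundles except $a$, and $U_{ab}$ by all except $a$ and $b$. The map $(t_a,t_b):F\to\mathbb R^2$ is onto, with quotient norm $|t_a\mathbf 1_{S_a}+t_b\mathbf 1_{S_b}|_{U_{ab}}$. The definition of $\sigma_a$ and the inversion of a $2\times2$ Gram matrix give
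$$\frac1{\sigma_a}=|\mathbf 1_{S_a}|_{U_a},\qquad\frac{\sigma_b}{\sigma_a}=\frac{|\mathbf 1_{S_a}|_{U_{ab}}}{|\mathbf 1_{S_b}|_{U_{ab}}}.\tag{4}$$
Neither seminorm depends on $S_a$.

**Predicting the comparisons.** Let $\mathbf Y$ be $\kappa=1/(4\sqrt d)$ times a standard Gaussian vector of $(F,|\cdot|)$. For two functions that are not both marks, their difference is the sum of the three terms $\beta_a-\beta_b$, $t_a(\mathbf Y)$ and $-t_b(\mathbf Y)$. Assign these terms the sizes $|\beta_a-\beta_b|$, $\kappa\sigma_a$ and $\kappa\sigma_b$. Predict the sign of the difference to be that of a term of largest size.

Let the largest size be $s$ and the second largest be $\lambda s$. If $0<\lambda<1$, the chosen term has modulus at most $\sqrt\lambda s$ with probability at most $\sqrt\lambda$. By Markov's inequality, the other two have total modulus at least $\sqrt\lambda s$ with probability at most $2\sqrt\lambda$. So the prediction fails with probability at most $3\sqrt\lambda$, and this also holds when $\lambda\in\{0,1\}$.

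Let $\psi(x)=\min\{x,1/x\}^{1/2}$. Then $\sqrt\lambda$ is at most the sum of $\psi$ over the at most three ratios of nonzero sizes. For each ratio, condition on all the random sets but one, and use (4) and Lemma 5. This gives $\mathbb E\sqrt\lambda\le C/\log K$.

We can therefore fix the sets $S_a$ so that, with $h=\lceil Ck/\log K\rceil$, at most $kh$ predictions fail with probability at least $3/4$. Also $|\mathbf Y|\le1/2$ with probability at least $3/4$, and ties have probability zero. The predictions depend on $\mathbf Y$ only through the signs of the $t_a$. Fixing these signs, we obtain a set $\Omega\subset\{|\mathbf y|\le1/2\}$ of probability at least $2^{-3k-1}$, any two points of which disagree on at most $2kh$ comparisons.

**Counting the rankings.** Let $\mathbf r(\mathbf y)$ be the vector of ranks of the functions, and fix $\mathbf y^0\in\Omega$. On $\Omega$ we have $\|\mathbf r(\mathbf y)-\mathbf r(\mathbf y^0)\|_1\le4kh$. The integer vector $\lfloor(\mathbf r(\mathbf y)-\mathbf r(\mathbf y^0))/h\rfloor$ thus has $\ell_1$ norm at most $8k$, and takes at most $2^{4k}\binom{12k}{4k}\le2^{16k}$ values.

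On a part of $\Omega$ where this vector is constant, each rank varies by less than $h$. Two functions can change order on that part only if their ranks at a reference point differ by less than $2h$. There are at most $8kh$ such pairs, and their hyperplanes create at most $(4eh)^{2k}$ regions.

Some subset of $\Omega$ with a single ranking therefore has probability at least $2^{-20k}(4eh)^{-2k}$. By (3) it lies in a ball of radius $\Delta$, whose probability is at most
$$(2\pi\kappa^2)^{-d/2}(2\pi e/d)^{d/2}\Delta^d=(4\sqrt e\,\Delta)^{2k}.$$
Hence $\Delta\ge c/h$, as claimed. ∎

### 4.3 Moving one bundle off the ruler

When $k$ is close to $n$, the blocks above are too small to produce many scales. We will instead send one large bundle to a place where marks are scarce. Moving it further requires a correction in the other coordinates, but this correction can be made smaller by a factor of about $\sqrt{n/k}$. The difficulty is to find a point where the correction reverses no comparison at all.

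We need two lemmas. The first supplies large tied groups.

**Lemma 3.** *Suppose that $k\le n$, $n\ge32K$ and $\Delta<c/K$. Then there is a point of norm at most $1/4$ at which at least $n/(16K)$ disjoint groups of $K$ functions are each tied.*

*Proof.* Sort the values $f_i(\mathbf 0)$ and split them into consecutive runs of $16K$, the last possibly shorter. Put a grid point strictly between successive runs, and one beyond each end. There are at most $n/(8K)+2$ grid points. Let $\tau_i$ be one nearest to $f_i(\mathbf 0)$, and define
$$(\mathbf L\mathbf x)_i=\frac{f_i(\mathbf x)-f_i(\mathbf 0)}{\tau_i-f_i(\mathbf 0)},\qquad P=\{\mathbf x:\|\mathbf L\mathbf x\|_\infty\le1\}.$$
Within $P$, only functions in the same run can change order, and there are at most $8K\ell$ such pairs. Let $U$ be the span of the right singular vectors of $\mathbf L$ with singular value at most $4\sqrt\ell$.

Suppose that $d=\dim U\ge n/2$. In orthonormal coordinates on $U$, the injective map $\mathbf x\mapsto(\mathbf L\mathbf x,\sqrt d\,\mathbf x)$ has norm at most $\sqrt{17\ell}\le2\sqrt{17d}$. By Vaaler's theorem [19], every central $d$-dimensional section of a cube $[-1,1]^m$ has volume at least $2^d$. Thus $P\cap U\cap\mathbb B_1^n$ has volume at least $(17d)^{-d/2}$. It is divided into at most $(32eK)^d$ regions of diameter at most $\Delta$. This forces $\Delta\ge c/K$, a contradiction.

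So $\dim U^\perp>n/2$. The polytope $P\cap U^\perp$ lies in $\mathbb B^n_{1/4}$. At any of its vertices $\mathbf x$, more than $n/2$ entries of $\mathbf L\mathbf x$ equal $\pm1$. At one of $\pm\mathbf x$, at least $n/4$ functions therefore lie on grid points. They contain at least $n/(4K)-n/(8K)-2\ge n/(16K)$ tied groups of size $K$. ∎

The second lemma compares the unknown norm $|\cdot|$ with a weighted coordinate norm. For weights $\mu_i>0$, write
$$\mu(S)=\sum_{i\in S}\mu_i,\qquad\|\mathbf y\|_\mu^2=\sum_i\mu_iy_i^2,\qquad\|\mathbf y\|_*^2=|\mathbf y|^2+\|\mathbf y\|_\mu^2,$$
and let $\Pi$ be the $\mu$-orthogonal projection onto $V$.

**Lemma 4.** *Suppose that $N\ge10^5k$. There are weights $\mu_i$, a partition of $I$ into $r$ classes with $\max\{32,cN/k\}\le r\le N/k$, and at least $N/3$ "good" indices, such that every set $S$ contained in a single class has the following properties.*

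1. *For every class $J$ there is $\mathbf u\in V$ with $\mathbf u-\mathbf 1_S$ supported in $J$ and $\|\mathbf u\|_*^2\le C_1\mu(S)$, where $C_1$ is absolute.*
2. *$\|\mathbf 1_S-\Pi\mathbf 1_S\|_\mu^2\le2\mu(S)/r$.*
3. *If $S$ consists of good indices, it has a subset $S'$ with $\mu(S')\ge c\mu(S)$ and $|\Pi\mathbf 1_{S'}|^2\ge\mu(S)/16$.*

*Proof.* **The weights.** Let $\alpha=2k/N$, and let the columns of $\mathbf B$ be a basis of $V$ that is orthonormal for the form $\alpha|\cdot|^2$. Consider
$$\log\det\big(\mathbf I+\mathbf B^T\operatorname{diag}(\mu)\mathbf B\big)-(1-\alpha)\sum_i\log\mu_i.\tag{5}$$
By the Cauchy–Binet formula and (2), the determinant equals $\sum_{|S|\le N-k}c_S\prod_{i\in S}\mu_i$ with every $c_S>0$. The vector $(1-\alpha)\mathbf 1$ is interior to the convex hull of these $\mathbf 1_S$. Thus (5) tends to infinity as $\|\log\mu\|\to\infty$, and we choose $\mu$ to minimize it.

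For the rest of this proof we use the $\mu$ inner product and the orthonormal basis $\hat{\mathbf e}_i=\mathbf e_i/\sqrt{\mu_i}$. Let $\mathbf Q$ be the positive operator on $V$ with $\langle\mathbf Q\mathbf y,\mathbf y\rangle=\alpha|\mathbf y|^2$. Define
$$\mathbf H'=\mathbf Q(\mathbf I+\mathbf Q)^{-1}\Pi,\qquad\mathbf H=\mathbf I-(\mathbf I+\mathbf Q)^{-1}\Pi=(\mathbf I-\Pi)+\mathbf H'.$$
Then $0\preceq\mathbf H'\preceq\mathbf H\preceq\mathbf I$. Stationarity of (5) in $\log\mu_i$ says that $H_{ii}=\alpha$. Since $\operatorname{tr}(\mathbf I-\Pi)=k$, we get $\operatorname{tr}\mathbf H'=\alpha N/2$. Hence at least $N/3$ indices have $H'_{ii}\ge\alpha/4$, and we call these good.

**The classes.** We use the following form [16] of the theorem of Marcus, Spielman and Srivastava [15]. If $\|\mathbf g_i\|^2\le\alpha$ and $\sum_i\mathbf g_i\mathbf g_i^*\preceq b\mathbf I$, then some choice of signs gives $\|\sum_i\pm\mathbf g_i\mathbf g_i^*\|\le4\sqrt{\alpha b}$.

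Take $\mathbf g_i=\mathbf H^{1/2}\hat{\mathbf e}_i$, and write $\mathbf H_J=\sum_{i\in J}\mathbf g_i\mathbf g_i^*$. Starting from $I$, split every class in two repeatedly by this theorem. As long as the error $\|2^t\mathbf H_J-\mathbf H\|$ at depth $t$ is at most $1$, the next split increases it by at most $4\sqrt{2^{t+1}\alpha}$. Stop at the largest power of two $r\le1/(800\alpha)$. Every class then satisfies
$$\|r\mathbf H_J-\mathbf H\|\le14\sqrt{r\alpha}\le\tfrac12.\tag{6}$$
In particular $\|\mathbf H_J\|\le2/r$, so that
$$\langle\mathbf H\mathbf 1_S,\mathbf 1_S\rangle\le2\mu(S)/r\quad\text{for }S\text{ within one class}.\tag{7}$$
Property 2 follows because $\mathbf I-\Pi\preceq\mathbf H$.

**Property 1.** By (6), $\mathbf M=\mathbf H_J+(\mathbf I-\mathbf H)/r\succeq\mathbf I/(2r)$. Let $\mathbf P_J$ be the coordinate projection onto $J$, and put
$$\boldsymbol\xi=\mathbf M^{-1}\mathbf H^{1/2}\mathbf 1_S,\qquad\mathbf u=\mathbf 1_S-\mathbf P_J\mathbf H^{1/2}\boldsymbol\xi.$$
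Then $\mathbf H^{1/2}\mathbf u=(\mathbf I-\mathbf H)\boldsymbol\xi/r\in V$. Since $\mathbf H$ preserves $V$ and is the identity on $V^\perp$, we have $\mathbf u\in V$. Using $\mathbf Q=\mathbf H(\mathbf I-\mathbf H)^{-1}$ on $V$, we obtain
$$r\alpha|\mathbf u|^2+\|\mathbf u-\mathbf 1_S\|_\mu^2=\langle\mathbf M\boldsymbol\xi,\boldsymbol\xi\rangle\le2r\langle\mathbf H\mathbf 1_S,\mathbf 1_S\rangle\le4\mu(S).$$
This proves property 1, as $r\alpha>1/1600$.

**Property 3.** For a uniformly random subset $S'\subset S$,
$$\mathbb E\langle\mathbf H'\mathbf 1_{S'},\mathbf 1_{S'}\rangle\ge\tfrac14\sum_{i\in S}\mu_iH'_{ii}\ge\alpha\mu(S)/16.$$
Fix a subset attaining at least this value. Then (7) gives $\mu(S')\ge c\mu(S)$. The inequality $\mathbf H'\preceq\mathbf Q\Pi$ gives $|\Pi\mathbf 1_{S'}|^2\ge\mu(S)/16$. ∎

*Proof of Proposition 2.* Let $K=\lceil\sqrt k\rceil$. We may assume that $\Delta<c/K$, since otherwise we are done. Lemmas 3 and 2 provide $\mathbf v$ and $G=\lfloor\min\{n/16,k\log^2k\}/K\rfloor$ disjoint groups of size $K$, on each of which $\beta_i$ is constant. Let $I$ be their union, so that $N=GK$, and apply Lemma 4. Then
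$$c\min\{n/k,\log^2k\}\le r\le\log^2k.$$
Fix $\eta>0$ with $2\eta\sqrt{C_1}+\eta/2\le1/4$. We will show that $\Delta\ge\delta/4$, where
$$\delta=\gamma\sqrt r/k.$$
The small constant $\gamma$ is chosen after $\eta$, and $C_0$ is chosen last. The constants $C$ below do not depend on $\gamma$.

**Step 1: a window with few marks.** Call the indices in the three smallest classes *helpers*. There are at most $3N/r\le\min\{Ck,N/6\}$ of them. So some group and some other class have at least $K/(6r)\ge k^{1/3}$ good indices in common. Let $\beta_o$ be their common value.

For each integer $0\le t\le\frac13\log_2k$, take the $2^t$ lightest of these indices. Their total weight at least doubles with $t$. Let $S_t$ be the subset given by property 3, and define
$$W_t=\beta_o+\mu(S_t)^{-1/2}[\eta,3\eta].$$
Every real number lies in at most $C$ of these windows. Hence one window $W=W_t$ contains at most $Ck/\log k$ marks, and contains $\beta_j$ for at most $Ck/\log k$ helpers $j$.

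Write $S=S_t$ and $m=\mu(S)$, and set
$$\mathbf z=\frac{\delta}{\sqrt m}\Pi\mathbf 1_S,\qquad\mathbf z'=\frac{\delta}{\sqrt m}\mathbf 1_S-\mathbf z.$$
Properties 3 and 2 give
$$|\mathbf z|\ge\delta/4,\qquad\|\mathbf z'\|_\mu^2\le2\delta^2/r=2\gamma^2/k^2.\tag{8}$$
It remains to find a point from which a step along $\mathbf z$ reverses no comparison.

**Step 2: bundles.** Let $S_o=\{i\in S:|z_i'|\le\delta/\sqrt m\}$. By (8), $\mu(S_o)\ge m/2$. On $S_o$ we have $|z_i|\le\theta_o:=2\delta/\sqrt m$, and off $S_o$ we have $|z_i|\le2|z_i'|$. For $i\notin S_o$, let $\theta_i$ be the least integer power of two that is at least $\max\{|z_i|,k^{-2}\mu_i^{-1/2}\}$.

Partition $I$ into *bundles* of three kinds:

- the set $S_o$, which we call bundle $o$;
- each helper on its own;
- the remaining indices, bundled according to their group, class and value of $\theta_i$.

Each bundle $a$ lies in one class. It has a base value $\beta_a$, a width $\theta_a$ that bounds $|z_i|$ on it, and a total weight $m_a$.

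Let $F$ be the space of $\mathbf y\in V$ that are constant on every bundle, with value $y_a$ on bundle $a$. Put $\hat\theta_a=\sqrt{m_a}\,\theta_a$ and $\hat y_a=\sqrt{m_a}\,|y_a|$. For large $k$, (8) yields
$$\sum_{a\ne o}\hat\theta_a^2\le\frac{32\gamma^2}{k^2}+\frac{4N}{k^4}\le\frac{36\gamma^2}{k^2},\qquad k^{-2}\le\hat\theta_a\le6\delta\ \text{ for all bundles }a.\tag{9}$$
Also $\sum_a\hat y_a^2\le\|\mathbf y\|_*^2$. For a mark $b$, with value $\beta_b$, set $m_b=\infty$ and $y_b=\theta_b=\hat y_b=\hat\theta_b=0$.

*Link* every bundle to every mark, and link two bundles if their widths are within a factor $k^2$. A bundle is linked to at most $Gr(4\log_2k+1)\le k^{2/3}$ bundles of the third kind. It therefore has at most $Ck$ links in all.

For a link $e=\{a,b\}$, define
$$g_e(\mathbf y)=\beta_a+y_a-\beta_b-y_b,\qquad h_e=3(\theta_a+\theta_b),\qquad m_e=\min\{m_a,m_b\}.$$
Apply property 1 to the lighter end of $e$, using a helper class that meets neither end. This gives $\mathbf u_e\in F$ with $\|\mathbf u_e\|_*^2\le C_1m_e$, along which $g_e$ has slope $\pm1$. Set $\omega_e=4h_e\|\mathbf u_e\|_*^2$, so that
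$$\omega_e\le C(\hat\theta_a+\hat\theta_b)\sqrt{m_e}.\tag{10}$$

**Step 3: a convex function with small oscillation.** Property 1 also gives $\mathbf w\in F$ with $w_o=2\eta/\sqrt m$ and $\|\mathbf w\|_*\le2\eta\sqrt{C_1}$. Let
$$\Omega=\{\mathbf y\in F:\|\mathbf y-\mathbf w\|_*\le\eta/2\}.$$
On $\Omega$ we have $\|\mathbf y\|_*\le1/4$. Since $m_o\ge m/2$, we also have $\beta_o+y_o\in W$ there.

For a link $e=\{o,b\}$ with $\beta_b\notin W$, write $o$ first in $g_e$, and let $s_e$ be the sign of $\beta_o+y_o-\beta_b$. This sign is constant on $\Omega$. For all other links let $s_e=0$. The function
$$\Psi(\mathbf y)=\sum_e\omega_e\big(|g_e(\mathbf y)|-s_eg_e(\mathbf y)\big)$$
is convex. We claim that it varies by at most $C\gamma$ on $\Omega$.

First consider the links that avoid $o$. By (10), the Cauchy–Schwarz inequality, the bound on the number of links, and (9), their contribution differs from its value at $\mathbf 0$ by at most
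$$C\sum_{e\not\ni o}(\hat\theta_a+\hat\theta_b)(\hat y_a+\hat y_b)\le Ck\Big(\sum_{a\ne o}\hat\theta_a^2\Big)^{1/2}\|\mathbf y\|_*\le C\gamma.$$

For a link $\{o,b\}$, the quantity $|g_e|-s_eg_e$ is nonnegative. It is at most $2|y_b|$ when $\beta_b\notin W$, and at most $|y_b|+2\eta/\sqrt m$ otherwise. By Steps 1 and 2, the second case occurs for at most $Ck/\log k$ links. So the total contribution of these links is at most
$$C\delta\sum_{b\text{ linked to }o}\hat y_b+\frac{C\delta k}{\log k}\le C\delta\Big(\sqrt k+\frac k{\log k}\Big)\le C\gamma,$$
where we used $\sqrt r\le\log k$. This proves the claim.

**Step 4: separating the bundles.** Let $\mathbf y$ maximize $\Psi(\mathbf y)-\|\mathbf y-\mathbf w\|_*^2$ on $\Omega$. Step 3 gives $\|\mathbf y-\mathbf w\|_*^2\le C\gamma$, and (9) gives $2h_e\|\mathbf u_e\|_*\le C\delta\le C\gamma$. For small $\gamma$, both points $\mathbf y\pm2h_e\mathbf u_e$ therefore lie in $\Omega$.

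Suppose that $|g_e(\mathbf y)|<h_e$ for some link. The average of $|g_e|$ over these two points is $2h_e$. By convexity of the other terms, the average of $\Psi$ exceeds $\Psi(\mathbf y)$ by more than $\omega_eh_e$. The average of the quadratic penalty increases by exactly $4h_e^2\|\mathbf u_e\|_*^2=\omega_eh_e$. This contradicts maximality, so
$$|g_e(\mathbf y)|\ge3(\theta_a+\theta_b)\quad\text{for every link }e=\{a,b\}.$$

Now take two unlinked bundles, say with $k^2\theta_b<\theta_a$. By (9), $|y_b|\le m_b^{-1/2}\le k^2\theta_b<\theta_a$. Bundle $a$ is linked to the mark $\beta_b$, so its value is at least $3\theta_a$ away from that mark. The two bundles are thus at least $2\theta_a\ge\theta_a+\theta_b$ apart.

At $\mathbf y$, then, the functions within a bundle are tied, and each bundle is separated from every other bundle and every mark by at least the sum of their widths. It follows that $\mathbf y$ and $\mathbf y+t\mathbf z$ are compatible for $0\le t\le1$. By (8) we may choose $t$ with $|t\mathbf z|=\delta/4\le1/4$, and (3) gives $\Delta\ge\delta/4$. ∎

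*Proof of Theorem 2.* If $n\le C_0k$, we count cells as in [1]. The unit ball is covered by at most $(e\ell^2/n)^n$ sets of diameter at most $\Delta$, so $\Delta\ge n/(e\ell^2)\ge cn/k^2$.

Suppose that $n>C_0k$. If $k\le\sqrt n$, then $\log(n/k)\ge\frac12\log n$, and Proposition 1 suffices. If $k>\sqrt n$, then $k>C_0$ and $\log k\ge\frac12\log n$, and Proposition 2 suffices. ∎

## 5 Discussion

Theorems 1 and 2 determine, up to absolute constants, how far the number of items in the non-adaptive, noise-free guarantee of [1] can be reduced. For $\epsilon\le R/n$, a catalog of $O(\sqrt{nR/\epsilon})$ items suffices, so its comparisons are as efficient as freely placed hyperplanes despite their dependence. At coarser accuracy the dependence is what limits us, because a user can be indifferent among most of the catalog.

We have not optimized the constants, and those in the lower bounds are very small. Our catalogs also contain nearly coincident items. This is harmless when responses depend only on the bisectors, as in [1], but it would matter if users could not detect small differences in distance. We leave open the optimal catalog size under such noise, and whether the excess of order $\log n$ persists when items are created adaptively.

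## A Supporting lemma

The length of a random subset sum, taken at a random sampling rate, cannot concentrate at any one scale. The second estimate in the proof is a Kolmogorov–Rogozin inequality, obtained by Esseen's method [20].

**Lemma 5.** *Let $K\ge2$. Choose $j$ uniformly from $\{1,\dots,\lfloor\log_2K\rfloor\}$, include each element of $\{1,\dots,K\}$ in $S$ independently with probability $p=2^{-j}$, and condition on $S\ne\emptyset$. Let $\psi(x)=\min\{x,1/x\}^{1/2}$, with $\psi(0)=0$. For all nonzero vectors $\mathbf w_1,\dots,\mathbf w_K$ in a Euclidean space,*
$$\mathbb E\,\psi\Big(\Big\|\sum_{i\in S}\mathbf w_i\Big\|\Big)\le\frac C{\log K}.$$

*Proof.* The conditioning event has probability at least $1-1/e$, so we may ignore it. Let $\mathbf X$ be the sum. After splitting $(0,\infty)$ into dyadic intervals and rescaling the vectors, it suffices to prove that
$$\sum_{j\ge1}\mathbb P_j\big[1\le\|\mathbf X\|\le2\big]\le C,\tag{11}$$
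where $\mathbb P_j$ refers to the rate $p=2^{-j}$.

Let $q_i=\min\{\|\mathbf w_i\|^2,1\}$ and $q=\sum_iq_i$. Let $\bar{\mathbf w}$ be the sum of those $\mathbf w_i$ with norm at most $1$. A union bound for the longer vectors, and Chebyshev's inequality for the others, give $\mathbb P_j[\|\mathbf X-p\bar{\mathbf w}\|\ge\frac12]\le4pq$. The $j$th term of (11) is therefore at most $4pq$, except for the at most three values of $j$ with $\frac12<p\|\bar{\mathbf w}\|<\frac52$.

Next let $\mathbf g$ be standard Gaussian. For $p\le1/2$ we have $|1-p+pe^{\mathrm it}|\le e^{-p(1-\cos t)/2}$. By Jensen's inequality,
$$\mathbb Ee^{-\|\mathbf X\|^2/2}=\mathbb Ee^{\mathrm i\langle\mathbf g,\mathbf X\rangle}\le\sum_i\frac{q_i}q\,\mathbb E\exp\Big(-\frac{pq}{2q_i}\big(1-\cos\langle\mathbf g,\mathbf w_i\rangle\big)\Big).$$
Modulo $2\pi$, the variable $\langle\mathbf g,\mathbf w_i\rangle$ has density at most $\frac1{2\pi}+\frac1{\sqrt{2\pi}\|\mathbf w_i\|}\le q_i^{-1/2}$. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, each expectation on the right is at most $\pi^{3/2}/\sqrt{pq}$. Hence $\mathbb P_j[\|\mathbf X\|\le2]\le C/\sqrt{pq}$.

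The sum in (11) is thus at most
$$3+\sum_{j\ge1}\min\big\{4\cdot2^{-j}q,\ C(2^{-j}q)^{-1/2}\big\}\le C.\qquad∎$$
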